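# A Short Proof of the Oracle Property for the Variable-Coefficient $\ell_1$ Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lasso selects variables at the price of shrinking those it keeps. Wycoff, Arab, Donato and Singh reduce this shrinkage by optimizing the penalty weights along with the parameters, and show that the resulting penalized likelihood has a local minimizer with the oracle property. In this article, we prove their theorem without differentiating the penalty or its optimal weights. We first observe that the profiled penalty is concave and asymptotically logarithmic. We then minimize over a single ball, on which one expansion of the score gives existence, sparsity and asymptotic normality. The argument needs neither smoothness nor monotonicity of the hyperprior, and it allows any penalty strength growing faster than $\sqrt n$. We also derive their proximal operator by completing a square.

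## 1 Introduction

**The Inferential Problem:** Let $L$ be the log-likelihood of $n$ observations, with parameter $\beta\in\mathbb R^P$. Wycoff et al. (2022) give each $\beta_p$ a Laplace prior with its own weight $\lambda_p$, and give the weights a hyperprior density $p_\lambda=e^{-\rho}$. The joint posterior mode solves

$$\min_{\beta,\ \lambda>0}\ -L(\beta)+\sum_{p=1}^P\big[\tau_n\lambda_p|\beta_p|-\log\lambda_p+\rho(\lambda_p)\big].\tag{1}$$

Their main statistical result, Theorem 3, is the *oracle property*: some local minimizer finds the zeros of the true parameter, and estimates the other coordinates as accurately as if those zeros were known. They assume that $\tau_n=n\tau_0$, that $p_\lambda$ is decreasing, and that $\rho'$ and $\rho''$ are bounded.

**Existing Proofs and Their Costs:** The original proof follows Fan and Li (2001). It obtains two derivatives of the profiled penalty by implicit differentiation of the optimal weight. It then makes three expansions, which give sparsity, root-$n$ consistency and normality in turn. Wycoff et al. (2024) develop the method further, notably for structured sparsity.

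Conjugate hyperpriors give an exactly logarithmic penalty, either by profiling (Taddy, 2017) or by integration (Armagan et al., 2013). The latter authors prove an oracle property for that penalty in linear models.

Other authors compare values of the objective instead of solving score equations, and we borrow two of their devices. Hjort and Pollard (1993, Lemma 2) work on a ball centered at the minimizer of an approximating criterion, which gives consistency and normality together for convex problems. Bianco et al. (2019, Theorem 5.1) prove sparsity of a root-$n$ consistent estimator from the penalty saved by setting a coordinate to zero.

**Outline of Our Contributions:** We show that two elementary properties of the penalty in (1) suffice for these devices to prove the whole theorem, under weaker assumptions. Section 2.1 fixes notation. Section 2.2 gives a short derivation of the main computational result of Wycoff et al. (2022), their proximal operator. Section 2.3, which does not depend on it, treats the oracle property. Section 3 discusses what remains open.

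## 2 Optimizing over the Weights $\lambda_p$

Each result in this section is followed by the idea of its proof. Complete proofs are in the Supplementary Material, and they invoke no result from the papers above.

### 2.1 Background: Profiling and Regularity

Minimizing (1) over the weights leaves

$$Q_n(\beta)=-L(\beta)+\sum_{p=1}^P G(\tau_n|\beta_p|),\qquad G(s)=\inf_{\lambda>0}\big[s\lambda-\log\lambda+\rho(\lambda)\big].\tag{2}$$

The function $G$ does not depend on $n$.

The dimension $P$ is fixed, and the true parameter is $\beta_0=(\beta_{10},0)$, where all $r$ entries of $\beta_{10}$ are nonzero. Subscripts 1 and 2 on a vector denote its first $r$ and last $P-r$ coordinates, and $\|\cdot\|$ is the Euclidean norm. We have $L(\beta)=\sum_{i=1}^n\log f(y_i;\beta)$, with the $y_i$ independent draws from $f(\cdot\,;\beta_0)$. We use the same standard conditions as Fan and Li (2001) and Wycoff et al. (2022):

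- **(R1)** At $\beta_0$, the score $\nabla\log f$ has mean zero and covariance $I=-\mathbb E\nabla^2\log f$, which is finite and positive definite.
- **(R2)** On an open ball $\mathcal B$ about $\beta_0$, and for almost all $y$, the function $\log f(y;\cdot)$ is three times differentiable. Its third partial derivatives there are bounded in absolute value by $M(y)$, where $\mathbb E M(y_1)<\infty$.

The leading $r\times r$ block $I_1$ of $I$ is the information in the model where the zeros are known.

### 2.2 The Proximal Operator

For step sizes $s_x,s_\lambda>0$ and real inputs $x_0,\lambda_0$, a proximal gradient step for (1) requires solving

$$\min_{x\in\mathbb R,\ \lambda\ge0}\ \lambda|x|+\frac{(x-x_0)^2}{2s_x}+\frac{(\lambda-\lambda_0)^2}{2s_\lambda}.\tag{3}$$

We admit $\lambda=0$, as Wycoff et al. (2024) do, since the solution can take that value.

**Theorem 1** (Wycoff et al., 2022, Theorem 1)**.** *Problem (3) is solved by $x^*=(|x_0|-s_x\lambda^*)^+\operatorname{sgn}(x_0)$ and the following $\lambda^*$. If $s_xs_\lambda<1$, then*

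$$\lambda^*=\begin{cases}\lambda_0&\text{if }\lambda_0\ge|x_0|/s_x,\\[2pt] \dfrac{(\lambda_0-s_\lambda|x_0|)^+}{1-s_xs_\lambda}&\text{otherwise.}\end{cases}$$

*If $s_xs_\lambda\ge1$, then $\lambda^*=\lambda_0$ when $\lambda_0/\sqrt{s_\lambda}>|x_0|/\sqrt{s_x}$, and $\lambda^*=0$ otherwise. The solution is unique, except possibly when $s_xs_\lambda\ge1$ and these two ratios are equal.*

*Proof outline.* After rescaling, the cost treats $|x|$ and $\lambda$ symmetrically. One completed square then gives the boundary solutions for all step sizes, and the only case left is an unconstrained convex quadratic. ∎

### 2.3 The Oracle Property for Penalized Likelihood

Our only assumption on the hyperprior is the following.

- **(H)** The function $(1+\lambda)p_\lambda(\lambda)$ is bounded on $(0,\infty)$, and $p_\lambda$ has a positive limit $e^{-\rho_0}$ as $\lambda\downarrow0$.

**Lemma 1.** *Under (H):*

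1. *$G$ is finite, nondecreasing, concave and continuous on $[0,\infty)$.*
2. *$G(s)-\log s\to1+\rho_0$ as $s\to\infty$.*

*Proof outline.* For 1, $G$ is an infimum of increasing affine functions. For 2, substitute $\mu=s\lambda$. ∎

Consider moving one coefficient by $n^{-1/2}$. Starting from a nonzero value, the move barely changes a logarithm, so it costs almost nothing. Starting from zero, it costs about $\log(\tau_n/\sqrt n)$. This contrast gives the main theorem.

**Theorem 2.** *Assume (R1), (R2), (H) and $\tau_n/\sqrt n\to\infty$. There are random vectors $\hat\beta$ such that:*

1. *With probability tending to 1, $\hat\beta$ is a local minimizer of $Q_n$ and $\hat\beta_2=0$.*
2. *$\sqrt n(\hat\beta_1-\beta_{10})\xrightarrow{d}\mathrm N(0,I_1^{-1})$.*

*Proof outline.* Take one Fisher scoring step from $\beta_0$ in the first $r$ coordinates, and minimize $Q_n$ over the ball of radius $n^{-1/2}$ about the resulting point. Comparing the minimizer with its projection onto $\{\beta_2=0\}$ shows that it is sparse. Comparing it with the center shows that it is within $o_p(n^{-1/2})$ of the center. It is therefore interior to the ball and has the center's normal limit. ∎

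**Remark 1.** Theorem 2 contains Theorem 3 of Wycoff et al. (2022). Their choice $\tau_n=n\tau_0$ satisfies our rate condition. A bounded $\rho'$ makes $\rho_0$ exist and be finite. A decreasing density then satisfies $p_\lambda\le e^{-\rho_0}$ and $\lambda p_\lambda(\lambda)\le\int_0^\lambda p_\lambda\le1$, so (H) holds.

**Remark 2.** Under their assumptions, $\hat\beta$ also yields a local minimizer of the joint problem (1). The function $\lambda p_\lambda(\lambda)e^{-s\lambda}$ is continuous, and it vanishes at both ends of $(0,\infty)$ because $\lambda p_\lambda(\lambda)\le2\int_{\lambda/2}^\lambda p_\lambda$. So the infimum defining $G$ is attained. With optimal weights, the joint cost at $\hat\beta$ equals $Q_n(\hat\beta)$. At any nearby $\beta$, with any weights, it is at least $Q_n(\beta)\ge Q_n(\hat\beta)$.

**Remark 3.** Half-Gaussian and uniform hyperpriors with support starting at zero satisfy (H), although the original assumptions exclude them. The exponential hyperprior with rate $\epsilon$ gives $G(s)=1+\log(1+s/\epsilon)$. In that case our condition on $\tau_n$ agrees with the one stated for linear models by Armagan et al. (2013, Remark 3).

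**Comparison to the Original Proof:** Lemma 1 replaces the four identities for the optimal weight and the derivatives of the penalty. The optimal weight need not be unique or differentiable. One expansion replaces three. There is no separate proof of root-$n$ consistency, because the ball is already at that scale, and there are no stationarity equations or bias terms to analyze.

## 3 Discussion and Future Work

The oracle property of (1) comes from the Laplace normalizing term $-\log\lambda_p$, which makes the profiled penalty grow like a logarithm. Under (H), the hyperprior contributes only an additive constant to that growth.

Like the original theorem, ours concerns fixed dimension and the existence of a suitable local minimizer. The ball used in the proof depends on $\beta_0$, so the argument does not show that a given algorithm reaches this minimizer. That question, and the extension to dependent hyperpriors, would be natural next steps.

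---

# Supplementary Material

## 1 Complete Proofs for Section 2

### Proof of Theorem 1

Giving $x$ the sign of $x_0$ cannot increase the cost, and opposite signs are strictly worse. It therefore suffices to find $|x|$ and $\lambda$. Put

$$\xi=\frac{|x|}{\sqrt{s_x}},\quad \eta=\frac{\lambda}{\sqrt{s_\lambda}},\quad a=\frac{|x_0|}{\sqrt{s_x}},\quad b=\frac{\lambda_0}{\sqrt{s_\lambda}},\quad c=\sqrt{s_xs_\lambda},\quad \kappa=\min(c,1).$$

We must minimize $\phi=c\xi\eta+\frac12(\xi-a)^2+\frac12(\eta-b)^2$ over $\xi,\eta\ge0$. Expanding both sides verifies that

$$\phi-\tfrac12a^2=\tfrac12(\eta+\kappa\xi-b)^2+\tfrac12(1-\kappa^2)\xi^2+(c-\kappa)\xi\eta+(\kappa b-a)\xi.\tag{4}$$

If $a\le\kappa b$, every term on the right is nonnegative and vanishes at the feasible point $(0,b)$, which is therefore optimal. Exchanging $(\xi,a)$ with $(\eta,b)$ shows that $(a,0)$ is optimal if $b\le\kappa a$.

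If neither inequality holds, then $c<1$. In this case $\phi$ is strictly convex, and its stationary point $(a-cb,\ b-ca)/(1-c^2)$ is feasible, hence optimal. In every case $\xi=(a-c\eta)^+$, and undoing the scaling gives the stated formulas.

For $c<1$, uniqueness follows from strict convexity. For $c\ge1$ and $a<b$, the last term of (4) forces $\xi=0$, and the first then forces $\eta=b$. The case $b<a$ is symmetric. ∎

### Proof of Lemma 1

For 1, $G$ is an infimum of increasing affine functions, and $G(0)=-\log\sup_\lambda\lambda p_\lambda(\lambda)$ is finite. So $G$ is finite, nondecreasing, concave and upper semicontinuous. Concavity gives continuity on $(0,\infty)$. Upper semicontinuity and $G\ge G(0)$ give continuity at $0$.

For 2, substituting $\mu=s\lambda$ gives

$$G(s)-\log s=\inf_{\mu>0}\big[\mu-\log\mu+\rho(\mu/s)\big].$$

At $\mu=1$ the bracket tends to $1+\rho_0$, which gives the upper bound. Since $\rho$ is bounded below, there is a $K$, independent of $s$, such that the bracket exceeds $1+\rho_0$ for $\mu>K$. For $\mu\le K$ the bracket is at least $1+\inf_{0<\lambda\le K/s}\rho(\lambda)$, which also tends to $1+\rho_0$. ∎

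### Proof of Theorem 2

**The ball.** By (R1) and the central limit theorem, $Z=n^{-1/2}\nabla L(\beta_0)\xrightarrow{d}\mathrm N(0,I)$. Put $w=(I_1^{-1}Z_1,\,0)$, and for $\|u\|\le1$ define

$$\beta(u)=\beta_0+\frac{w+u}{\sqrt n},\qquad \Lambda(u)=-L(\beta(u)),\qquad q(u)=Q_n(\beta(u)).$$

All $O_p$ and $o_p$ terms below are uniform over $\|u\|\le1$. Since $w=O_p(1)$, we have $\beta(u)=\beta_0+o_p(1)$. With probability tending to 1, all the $\beta(u)$ thus lie in $\mathcal B$, and we work on this event.

The function $q$ is continuous, so it has a minimizer $\hat u$ on the closed unit ball. For measurability, take the lexicographically first one, and put $\hat u=0$ off the event. Set $\hat\beta=\beta(\hat u)$.

**The expansion.** Taylor's theorem and (R2) give

$$\nabla\Lambda(u)=-Z-\tfrac1n\nabla^2L(\beta_0)(w+u)+R(u),\qquad \|R(u)\|\le\frac{P^{3/2}\|w+u\|^2}{2n^{3/2}}\sum_{i=1}^nM(y_i).$$

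By the law of large numbers,

$$\nabla\Lambda(u)=(Iw-Z)+Iu+o_p(1).\tag{5}$$

In particular, $D_n=\sup_{\|u\|\le1}\|\nabla\Lambda(u)\|=O_p(1)$. By the choice of $w$, the first $r$ coordinates of $Iw-Z$ are zero.

**Comparison with the projection.** Let $t_n=\tau_n/\sqrt n$ and $b_n=G(t_n)-G(0)\ge0$. Lemma 1 gives $b_n\to\infty$. For $p>r$, the penalty on coordinate $p$ is $G(t_n|u_p|)$. Since $|u_p|\le1$, concavity shows that this is at least $G(0)+b_n|u_p|$. As $\Lambda$ is $D_n$-Lipschitz on the ball,

$$q(u_1,u_2)-q(u_1,0)\ \ge\ (b_n-D_n)\|u_2\|.\tag{6}$$

**Comparison with the center.** For $p\le r$ we have $\beta_p(u)=\beta_{0,p}+o_p(1)$ with $\beta_{0,p}\ne0$. Since $\tau_n\to\infty$, Lemma 1 gives

$$G(\tau_n|\beta_p(u)|)=\log(\tau_n|\beta_{0,p}|)+1+\rho_0+o_p(1),$$

in which only the remainder depends on $u$. Integrating (5) along the segment from $0$ to $(u_1,0)$ therefore yields

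$$q(u_1,0)-q(0)=\tfrac12u_1^\top I_1u_1+o_p(1).\tag{7}$$

**Conclusion.** The event $b_n>D_n$ has probability tending to 1. On it, (6) forces $\hat u_2=0$, because $(\hat u_1,0)$ also lies in the ball. Then $q(\hat u)\le q(0)$ and (7) force $\hat u_1=o_p(1)$, because $I_1$ is positive definite.

So with probability tending to 1, $\hat\beta_2=0$ and $\|\hat u\|<1$. The latter makes $\hat\beta$ a local minimizer of $Q_n$ in all $P$ coordinates. Finally,

$$\sqrt n(\hat\beta_1-\beta_{10})=I_1^{-1}Z_1+\hat u_1\xrightarrow{d}\mathrm N(0,I_1^{-1}).\qquad∎$$

## References

Armagan, A., D. B. Dunson, and J. Lee (2013). Generalized double Pareto shrinkage. *Statistica Sinica* 23, 119–143. arXiv:1104.0861.

Bianco, A. M., G. Boente, and G. Chebi (2019). Penalized robust estimators in logistic regression with applications to sparse models. arXiv:1911.00554.

Fan, J. and R. Li (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 96, 1348–1360.

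Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Taddy, M. (2017). One-step estimator paths for concave regularization. *Journal of Computational and Graphical Statistics* 26, 525–536. arXiv:1308.5623.

Wycoff, N., A. Arab, K. M. Donato, and L. O. Singh (2022). Sparse Bayesian Lasso via a variable-coefficient $\ell_1$ penalty. arXiv:2211.05089.

Wycoff, N., L. O. Singh, A. Arab, and K. M. Donato (2024). Proximal iteration for nonlinear adaptive Lasso. arXiv:2412.05726.
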